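# Oracle inference for conditional average treatment effects when all index subspaces are unknown

Claude

*Autonomous unpublished manuscript*

**Abstract**: Dimension reduction can remove the curse of dimensionality from inference on a conditional average treatment effect, but existing limit theory needs very smooth nuisance functions and root-$n$ estimators of their index directions. We let the propensity score, the control regression and the effect depend on three unknown subspaces of unknown dimensions $d_\pi,d_0,d$, with Hölder smoothness $\alpha,\beta,\gamma$. We construct an estimator with the same normal limit as an oracle that knows the subspaces and the nuisance functions, provided that $\alpha/d_\pi+\beta/d_0>\gamma/(2\gamma+d)$. When this inequality is reversed, no estimator attains the oracle rate. The covariate density need not be continuous, the nuisance subspaces need not be identifiable, and the result covers models in which root-$n$ estimation of the central mean subspace is impossible. If that subspace may itself be weakly identified, the minimax rate changes by an exact power of $\log n$.

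*Key words*: central mean subspace; cross-fitting; minimax lower bound; multiple index model; structural adaptation.

## 1 Introduction

Decisions about whom to treat rest on the conditional average treatment effect. An observational study must adjust for many confounders, although the effect may vary along only a few linear combinations of them. One would like confidence intervals whose length reflects this small number of indices, without having to specify the indices in advance.

One line of work uses sufficient dimension reduction. Huang and Yang (2020) estimated the central mean subspaces of the two outcome regressions, imputed the missing potential outcomes, and reduced the dimension a second time. Their main result, Theorem 3, gives asymptotic normality of the resulting kernel estimator, with no contribution from the estimated subspace. It relies on root-$n$ estimation of all three subspaces, and on outcome regressions that are estimated faster than the effect. Liang and Yu (2022) studied semiparametric estimation of the effect indices. Ye, Guo and Zhu (2020) analysed doubly robust estimators for prespecified effect modifiers, given root-$n$ estimators of the nuisance indices.

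A second line of work asks how rough the nuisance functions may be. For Hölder classes on $\mathbb R^p$, Kennedy et al. (2024) located the threshold for the oracle rate at $(\alpha+\beta)/p=\gamma/(2\gamma+p)$, and Hou and Li (2026) obtained the minimax exponent without smoothness of the covariate density. These rates depend on the full dimension $p$. Kim (2026) obtained rates governed by a low-dimensional representation of the effect. His pointwise results take that representation as known and, in the isotropic Sobolev case, require $\beta>p/2$.

We show that the sharp threshold can be reached in the index dimensions, with every subspace and every dimension unknown. The obstacle is that the directions of a rough or nearly constant nuisance function cannot be located accurately. We therefore do not try to estimate them. For each *pair* of candidate subspaces we build a fit that is accurate whenever either candidate is right. We then keep the candidate whose answer depends least on its partner.

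Selection through pairwise auxiliary estimators is due to Goldenshluger and Lepski (2009); see Lepski and Serdyukova (2014) for single index regression. Cui and Tchetgen Tchetgen (2024) used a related stability criterion to choose nuisance learners. Fitting two undersmoothed nuisance functions on separate folds follows Newey and Robins (2018), Kennedy (2023) and McClean et al. (2024).

The main technical task is to make the pairwise fits stable in the supremum norm. This must hold with $n^{1-o(1)}$ basis functions, an unknown rough design, and arbitrary angles between the two subspaces. We obtain it by simultaneously diagonalizing two quadratic forms and using the expansion of a random bipartite graph. For earlier supremum-norm bounds on least squares projections, see Huang (2003) and Gregory, Mammen and Wahl (2021).

## 2 Methodology

### 2.1 Preliminaries

We observe $n$ independent copies of $(X,A,Y)$, where $A\in\{0,1\}$, $Y=Y(A)$, and $Y(0),Y(1)$ are potential outcomes. The covariate $X$ lies in a known bounded open convex set $\mathcal X\subset\mathbb R^p$, and $p$ is fixed. Let $\pi(x)=\mathrm{pr}(A=1\mid X=x)$, and let $L$ be a large constant.

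**Assumption 1.** Given $X$, the treatment is independent of $\{Y(0),Y(1)\}$.

**Assumption 2.** $L^{-1}\le\pi\le1-L^{-1}$ on $\mathcal X$.

Write $\mu_a(x)$ and $\sigma_a^2(x)$ for the mean and variance of $Y$ given $X=x$ and $A=a$. The conditional average treatment effect is $\tau=\mu_1-\mu_0$. Put
$$
\zeta=A-\pi(X),\quad \varepsilon=Y-\mu_A(X),\quad \omega=\{(1-\pi)\sigma_1^2+\pi\sigma_0^2\}^{-1},\quad w=\pi(1-\pi)\omega .
$$
The augmented inverse probability weighted outcome $Z=\tau(X)+\zeta\varepsilon/[\pi(X)\{1-\pi(X)\}]$ has conditional mean $\tau(X)$ and conditional variance $1/w(X)$.

### 2.2 Dimension reduction for the effect and the nuisance functions

Consider the model
$$
\tau(x)=g(B^{\mathrm T}x),\qquad \pi(x)=g_\pi(B_\pi^{\mathrm T}x),\qquad \mu_0(x)=g_0(B_0^{\mathrm T}x).\tag{1}
$$
The matrices have $d$, $d_\pi$ and $d_0$ orthonormal columns, each number lying between $1$ and $p$. The links have Hölder exponents $\gamma>1$, $\alpha>0$ and $\beta>0$. No relation among the three column spaces is assumed, and full dimension is allowed. When $d$ is minimal, $\mathrm{span}(B)$ is the central mean subspace of the effect (Cook and Li, 2002). Define
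$$
s=\frac{\alpha}{d_\pi}+\frac{\beta}{d_0},\qquad s_*=\frac{\gamma}{2\gamma+d}.
$$
An oracle regressing $Z$ on $B^{\mathrm T}X$ has error of order $n^{-s_*}$.

**Example 1.** Let $p=20$, $d=1$ and $\gamma=2$, so that $s_*=2/5$. Let $\pi$ and $\mu_0$ be Lipschitz functions of four and five unknown indices. Regression on all covariates has rate $n^{-1/12}$. Even with known indices, the product of the optimal nuisance rates is $n^{-1/6-1/7}$, which is too slow for the usual doubly robust argument. Since $s=9/20$, Theorem 2 below gives a normal limit at rate $n^{-2/5}$. By Theorem 4, $\mathrm{span}(B)$ cannot be estimated uniformly at the root-$n$ rate here.

### 2.3 Paired fits and estimation

Let $P_S$ be the orthogonal projection onto $S$, and put
$$
m_n=\exp\{(\log n)^{1/2}\},\qquad \rho_n=1/\log n,\qquad \mathcal X_j=\{x:\mathrm{dist}(x,\mathcal X^c)>jp\rho_n\}.
$$
Fix a set $\mathcal N$ of at most $n^C$ nonzero subspaces such that every nonzero subspace is within $1/n$, in projection norm, of a member of the same dimension. The procedure has three ingredients.

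*The space attached to a pair.* Let $0<\rho\le1$ and $\rho^{-p}\le k\le n$. For a subspace $S$ of dimension $j$, define
$$
\delta_S=(k\rho^{p-j})^{-1/j},\qquad |x|_S^2=|P_Sx|^2/\delta_S^2+|x-P_Sx|^2/\rho^2 .
$$
For each unordered pair $S,S'$, choose a basis $v_1,\dots,v_p$ that is orthogonal for both quadratic forms, scaled so that
$$
\min(|v_l|_S,|v_l|_{S'})=1\qquad(l=1,\dots,p).\tag{2}
$$
Tile $\mathbb R^p$ by translates of the parallelepiped with these edges, and call the tiles *boxes*. Cutting edge $l$ into $\lceil|v_l|_S\rceil$ equal parts, for every $l$, divides a box into *rows*. Using $S'$ instead divides it into *columns*. Rows and columns are both called *cells*.

A *cell polynomial* vanishes outside one cell. On that cell it has degree at most $q=\max(p,\lceil\gamma\rceil)$ in each coordinate relative to $(v_l)$. Let $V(S,S';k,\rho,\Omega)$ be the span of the cell polynomials of all boxes that meet a set $\Omega$.

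*Selection.* A label is a triple $\theta=(S_\pi,S_0,S_\tau)\in\mathcal N^3$. For a symmetric array $T(\theta,\theta')$ in a normed space, let
$$
\mathrm{sel}(T)=T(\hat\theta,\hat\theta),\qquad \hat\theta\in\arg\min_\theta\max_{\theta'}\|T(\theta,\theta')-T(\theta,\theta)\|.\tag{3}
$$

*Averaged gradients.* Let $\kappa$ be a smooth probability density supported in the unit ball, and let $\kappa_n=\rho_n^{-p}\kappa(\cdot/\rho_n)$. For a function $t$, let $G(t)$ be the matrix with columns $\rho_n^{p/2}\nabla(t*\kappa_n)(y)$, $y\in\rho_n\mathbb Z^p\cap\mathcal X_3$. Recovering indices from such averages follows Härdle and Stoker (1989) and Hristache et al. (2001).

Take $n$ divisible by four and split the sample into four equal folds. Singular linear systems are solved by the Moore–Penrose inverse, and other undefined quantities are set to zero.

**Step 1.** On fold 1, compute treated fractions, arm means and arm variances in a grid of cubes of side $n^{-1/(2p)}$. Substitution gives pilot estimators $\tilde\tau,\tilde\omega,\tilde w$. Let $\hat d$ be the number of singular values of $G(\tilde\tau)$ above $\rho_n$, or $1$ if there are none.

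**Step 2.** For each pair of labels, use $(k,\rho,\Omega)=(n/m_n,\rho_n,\mathcal X_1)$. Let $\hat\pi$ be the least squares fit of $A$ in $V(S_\pi,S_\pi')$ on fold 2. Let $\hat\mu_0$ be the least squares fit of $Y$ in $V(S_0,S_0')$ on the controls of fold 3. Let $I$ be the set of units of fold 4 with $X_i\in\mathcal X_1$, and put $R_i=A_i-\hat\pi(X_i)$.

**Step 3.** For each pair of labels, use $(k,\rho,\Omega)=(m_nn^{\hat d/(2\gamma+\hat d)},\rho_n,\mathcal X_2)$. Find $\hat t\in V(S_\tau,S_\tau')$ such that
$$
\sum_{i\in I}\psi(X_i)R_i\{Y_i-\hat\mu_0(X_i)-A_i\hat t(X_i)\}=0\quad\text{for all }\psi\in V(S_\tau,S_\tau').\tag{4}
$$
Take the span of the leading $\hat d$ left singular vectors of $\mathrm{sel}\{G(\hat t)\}$. Let $\hat B$ be an orthonormal basis of the nearest member of $\mathcal N$.

**Step 4.** Fix $x\in\mathcal X$ and a bandwidth $h$, specified in advance for each value of $\hat d$. Let $K(u)=(1-|u|^2)_+$, let $z(u)$ list the monomials of degree less than $\gamma$ beginning with $1$, and put $\hat U_i=\hat B^{\mathrm T}(X_i-x)/h$. For each pair of labels, solve
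$$
\sum_{i\in I}K(\hat U_i)z(\hat U_i)\tilde\omega(X_i)R_i\{Y_i-\hat\mu_0(X_i)-A_iz(\hat U_i)^{\mathrm T}\hat c\}=0,\tag{5}
$$
and apply (3) to the first coordinate of $\hat c$. The estimator $\hat\tau(x)$ is the average of the results over the four cyclic shifts of the folds.

**Remark 1.** Equations (4) and (5) are series and local versions of the estimating equation of Robins, Mark and Newey (1992). The procedure uses $\gamma$ and $\mathcal X$, but not $\alpha$, $\beta$, $L$, the subspaces or their dimensions.

### 2.4 Inference

Conditions A1–A4 are stated in §S1. They require a density bounded above and below, model (1), sub-exponential errors with Hölder variances, and a lower bound on the variation of $\tau$ along its $d$ indices. All upper bounds and limits are uniform over the laws satisfying the stated conditions. We begin with the central mean subspace.

**Theorem 1.** *Under Assumptions 1–2 and Conditions A1–A4, there are $c,C>0$ such that, with probability $1-O(n^{-1})$,*
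$$
\hat d=d,\qquad \|\hat B\hat B^{\mathrm T}-BB^{\mathrm T}\|\le n^{-s_*}m_n^{-c}+n^{-s}m_n^{C}.
$$

For the main result, let $U=B^{\mathrm T}(X-x)/h$, let $e_1$ be the first coordinate vector, and define
$$
J_j=h^{-d}\mathrm E\{K(U)^jz(U)z(U)^{\mathrm T}w(X)\}\quad(j=1,2),\qquad W=h^{-d}e_1^{\mathrm T}J_1^{-1}z(U)K(U)w(X),
$$
$$
\Delta_h=\mathrm E\{W\tau(X)\}-\tau(x),\qquad \sigma_h^2=e_1^{\mathrm T}J_1^{-1}J_2J_1^{-1}e_1 .
$$
Define $\hat\sigma_h^2$ by replacing $J_j$ with $4(nh^{\hat d})^{-1}\sum_{i\in I}K(\hat U_i)^jz(\hat U_i)z(\hat U_i)^{\mathrm T}\tilde w(X_i)$.

**Theorem 2.** *Let Assumptions 1–2 and Conditions A1–A4 hold, and let $s>s_*$. If $nh^d\to\infty$ and $n^{-s_*}\le h=O\{n^{-1/(2\gamma+d)}\}$, then*
$$
\hat\tau(x)-\tau(x)-\Delta_h=\frac1n\sum_{i=1}^nW_i\{Z_i-\tau(X_i)\}+o_{\mathbb P}\{(nh^d)^{-1/2}\}.\tag{6}
$$
*Moreover, $|\Delta_h|\le Ch^\gamma$, $c\le\sigma_h\le C$, $\hat\sigma_h-\sigma_h=o_{\mathbb P}(1)$, and*
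$$
(nh^d)^{1/2}\{\hat\tau(x)-\tau(x)-\Delta_h\}/\hat\sigma_h\to\mathrm N(0,1)
$$
*in distribution.*

Expansion (6) is that of the infeasible local polynomial regression of $Z$ on the true indices, with the true inverse variance weights. The choice $h\asymp n^{-1/(2\gamma+d)}$ gives the rate $n^{-s_*}$. If $h$ is smaller by a factor tending to zero, however slowly, the Wald interval with standard error $\hat\sigma_h(nh^{\hat d})^{-1/2}$ has uniformly correct asymptotic coverage.

**Remark 2.** Conditions A1 and A3 of Huang and Yang (2020) require more than $d_0/2$ derivatives of $g_0$, so that $s>1/2>s_*$ throughout their model. Theorem 2 lowers this to $s>s_*$. It also dispenses with their smoothness of the design and their identifiability and nonsingularity conditions for the nuisance subspaces. In return, we assume a known convex support and Condition A3. Our estimator differs from theirs, and we do not claim a smaller variance under their conditions.

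Condition A4 holds for any fixed $\tau$ of structural dimension $d$ once $L$ is large. It excludes sequences along which an index fades away. The next result gives the exact cost of removing it.

**Theorem 3.** *Let Assumptions 1–2 and Conditions A1–A3 hold, with $d$ given and $s>s_*$. For a compact $\mathcal K\subset\mathcal X$, solve (4) with $k=(n/\log n)^{d/(2\gamma+d)}$, $\Omega=\mathcal K$, and a constant $\rho\le1$ satisfying $2p\rho<\mathrm{dist}(\mathcal K,\mathcal X^c)$. Let $\check\tau=\mathrm{sel}(\hat t)$, using the supremum norm on $\mathcal K$. Then, with probability $1-O(n^{-1})$,*
$$
\sup_{\mathcal K}|\check\tau-\tau|\le C(\log n/n)^{s_*}.
$$

Finally we show that the threshold and the two rates for $\tau$ are sharp. Call $\epsilon_n$ a *lower rate* if, for some $c>0$ and all large $n$, every estimator has error at least $c\epsilon_n$ with probability at least $1/4$ under some law in the class.

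**Theorem 4.** *Let Assumptions 1–2 hold, let $L$ be sufficiently large, and fix $x\in\mathcal X$.*

*(i) Under A1–A4, $n^{-s_*}$ is a lower rate for $\tau(x)$. If $s<s_*$, so is the polynomially slower $n^{-2ss_*/(s+s_*)}$. Both statements hold even when the three subspaces are known, whatever their relative position.*

*(ii) Under A1–A4, if $d<p$ and $s<1/2$, then $n^{-2s/(1+2s)}$ is a lower rate for $BB^{\mathrm T}$.*

*(iii) Under A1–A3, if $d<p$, then $(\log n/n)^{s_*}$ is a lower rate for $\tau(x)$.*

**Remark 3.** By (ii), no argument based on a root-$n$ estimator of $B$ can prove Theorem 2 when $s_*<s<1/2$ and $d<p$. By (iii), some condition such as A4 is necessary for the estimation of $B$ to be asymptotically free.

**Remark 4.** Parts (i) and (ii) use the mixture method of Robins et al. (2009) and Kennedy et al. (2024). Lower bounds that exploit a rough design also appear in Aronow and Lopatto (2026) and Hou and Li (2026). Here the density is used to couple perturbations on different subspaces. Part (iii) extends the logarithmic phenomenon found by Lepski and Serdyukova (2014) for one index.

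## 3 Discussion

Three questions remain open. First, we do not settle the boundary $s=s_*$ or the exact rate below it. Second, Theorem 1 gives the accuracy needed for inference on $\tau$, and we do not claim that it is optimal for the subspace. Third, the search over $\mathcal N$ is polynomial in $n$, but its exponent grows with $p$. The procedure establishes what is statistically attainable, and we have not studied it numerically.

# Supplementary material

§S1 lists the conditions, §S2 proves five lemmas, and §S3 proves the theorems.

## S1 Notation and Regularity Conditions

The Hölder norm of order $\eta$ bounds all derivatives up to order $\lceil\eta\rceil-1$, together with the Hölder constant of exponent $\eta-\lceil\eta\rceil+1$ of the highest ones.

- **A1.** $X$ has a Lebesgue density $f$ with $L^{-1}\le f\le L$ on $\mathcal X$.
- **A2.** Model (1) holds. On their Euclidean spaces, $g_\pi,g_0,g$ have Hölder norms at most $L$, of orders $\alpha,\beta\in(0,p]$ and $\gamma>1$.
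- **A3.** $\mathrm E\{\exp(|\varepsilon|/L)\mid X,A\}\le2$ and $\sigma_a^2\ge L^{-1}$. For a fixed $\nu\in(0,\min(\beta,1)]$, $|\sigma_a^2(y)-\sigma_a^2(y')|\le L|y-y'|^\nu$.
- **A4.** The $d$th largest eigenvalue of $\int_{\mathcal X}\nabla\tau\nabla\tau^{\mathrm T}$ is at least $L^{-1}$.

The restriction $\alpha,\beta\le p$ loses nothing, since either exponent equal to $p$ already gives $s>s_*$.

Constants $c,C>0$ depend only on fixed quantities, and $n$ is large. We use $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ for vector norms, $|Q|$ for volume, and $\|\cdot\|$ for the operator norm. Integrals are with respect to Lebesgue measure. Every fixed positive power of $m_n$ is $n^{o(1)}$ and dominates every power of $\log n$.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-j})$ for every $j$, uniformly in the law and in any index it carries. An intersection of $n^C$ such events also holds w.o.p. We use this to make bounds simultaneous over labels, cells and basis functions.

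Put $\ell_n=(\log n)^2$. Suppose that, given a $\sigma$-field, the $\xi_i$ are independent, centred and uniformly sub-exponential, and that the vector $u$ is measurable. Bernstein's inequality gives
$$
\Big|\sum_iu_i\xi_i\Big|\le\ell_n|u|\quad\text{w.o.p.}\tag{S1}
$$

We also use two bounds for sums of independent symmetric $N\times N$ matrices $M_i$ with $\|M_i\|\le R$ (Tropp, 2012, Theorems 1.1 and 1.4).

- *Matrix Chernoff.* If $M_i\succeq0$ and $\sum\mathrm EM_i$ has spectrum in $[\lambda_1,\lambda_2]$, then $\sum M_i$ has spectrum in $[\lambda_1/2,2\lambda_2]$, except with probability $2N\exp\{-\lambda_1/(8R)\}$.
- *Matrix Bernstein.* If $\mathrm EM_i=0$ and $\|\sum\mathrm EM_i^2\|\le v$, then $\mathrm{pr}(\|\sum M_i\|\ge t)\le2N\exp\{-t^2/(2v+2Rt/3)\}$.

Let $\theta^*$ be a label whose entries have the same dimensions as $\mathrm{span}(B_\pi)$, $\mathrm{span}(B_0)$ and $\mathrm{span}(B)$, and lie within $1/n$ of them. A pair of labels is *valid* if it contains $\theta^*$.

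## S2 Preliminary Lemmas

**Lemma S1.** *If $\|T(\theta^*,\theta')-T_0\|\le\epsilon$ for all $\theta'$, then $\|\mathrm{sel}(T)-T_0\|\le3\epsilon$.*

*Proof.* The criterion in (3) is at most $2\epsilon$ at $\theta^*$, and hence at $\hat\theta$. Thus $T(\hat\theta,\hat\theta)$ is within $2\epsilon$ of $T(\hat\theta,\theta^*)=T(\theta^*,\hat\theta)$. ∎

**Lemma S2.** *Let $V=V(S,S';k,\rho,\Omega)$, where every point of $\Omega$ is farther than $p\rho$ from $\mathcal X^c$.*

*(a) Boxes have diameter at most $p\rho$, cells have volume in $[2^{-p}/k,1/k]$, and $\dim V\le Ck$. A row $u$ and a column $v$ of a box $Q$ satisfy $|u\cap v|=|u||v|/|Q|$.*

*(b) For $\phi\in V$ and a box $Q$, there are cell polynomials $\phi_u$, one for each row and each column of $Q$, such that*
$$
\phi1_Q=\sum_u\phi_u,\qquad \sum_u\int\phi_u^2=\int_Q\phi^2,\qquad \|\phi_u\|_\infty^2\le Ck\int\phi_u^2 .
$$
*In particular, $\|\phi\|_\infty^2\le Ck\int\phi^2$.*

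*(c) Let $t$ be a function of $j$ orthonormal indices whose link has Hölder norm at most $L$, of order $\eta\le q$. Suppose that $S$ or $S'$ has dimension $j$ and lies within $1/n$ of the index space. Then some $t_V\in V$ satisfies $|t-t_V|\le C\rho^{-p\eta}k^{-\eta/j}$ on all the boxes.*

*Proof.* (a) Since $\delta_S\le\rho$, we have $|y|_S\ge|y|/\rho$, and likewise for $S'$. Thus (2) gives $|v_l|\le\rho$, and the boxes lie in $\mathcal X$. The form $|\cdot|_S^2$ has determinant $k^2$, so $|Q|=k^{-1}\prod_l|v_l|_S$. Each factor is at least one, and rounding it up at most doubles it. This gives the cell volumes and the dimension bound. By (2), each edge is cut by at most one of the two partitions, which gives the product formula.

(b) Let $V_1$ and $V_2$ be the spans of the row and column polynomials of $Q$. Each is a tensor product of $p$ univariate spaces. By (2), in each coordinate one of the two univariate spaces contains the other. The $L^2(Q)$ projections $\Pi_1,\Pi_2$ onto $V_1,V_2$ therefore commute, so $\Pi_1V_2\subset V_2$. On $Q$, it follows that $\Pi_1\phi\in V_1$ and $\phi-\Pi_1\phi\in V_2$ are orthogonal. Restrict them to rows and to columns, respectively. The last bound is the equivalence of norms for polynomials on a cube, after an affine change of variables. Each point lies in only one row and one column, which gives the bound on $\|\phi\|_\infty$.

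(c) Suppose that $S$ is the close subspace. Two points of a row satisfy $|y-y'|_S\le p^{1/2}$. Their indices therefore differ by at most $p^{1/2}(\delta_S+1/n)\le2p^{1/2}\delta_S$. Use a Taylor polynomial of the link on each row, and note that $\delta_S\le\rho^{-p}k^{-1/j}$. ∎

The next lemma gives the stability of the paired fits.

**Lemma S3.** *In the setting of Lemma S2, let $k\le n/m_n$. Let $\mathcal J$ be a fold, or its treated units, or its controls. The following hold w.o.p., simultaneously for $S,S'\in\mathcal N$.*

*(a) $cn\int\phi^2\le\sum_{i\in\mathcal J}\phi(X_i)^2\le Cn\int\phi^2$ for all $\phi\in V$.*

*(b) Suppose that $\phi\in V$ and weights $r_i\in[1/(2L),2]$ satisfy*
$$
\Big|\sum_{i\in\mathcal J}r_i\phi(X_i)\psi(X_i)\Big|\le\frac nk\|\psi\|_\infty\quad\text{for every cell polynomial }\psi.\tag{S2}
$$
*Then $\|\phi\|_\infty\le\exp\{C\log n/\log(n/k)\}$.*

*Proof.* Put $t=n/k\ge m_n$. In an $L^2$-orthonormal basis of $V$, each unit contributes a matrix of norm at most $Ck$ to the Gram matrix, by Lemma S2(b). By A1 and Assumption 2, the expected Gram matrix has spectrum in $[cn,Cn]$. The matrix Chernoff bound proves (a), with failure probability $Cke^{-ct}$.

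For (b), fix a box $Q$, and let $N\asymp k|Q|$ be its total number of rows and columns. Let $n_{uv}$ count the units of $\mathcal J$ in row $u$ and column $v$. Define a symmetric $N\times N$ matrix $M$ by $M_{uv}=M_{vu}=n_{uv}/t$ for row–column pairs, with all other entries zero.

By (a) applied to cell indicators, the row sums of $M$ are at most $C$. By Lemma S2(a), the entries of $\mathrm EM$ are at most $C/N$. Each unit contributes to $tM$ the adjacency matrix of at most one edge. The expected squares of these contributions sum to a diagonal matrix of norm at most $Ct$. The matrix Bernstein bound therefore gives
$$
\|M-\mathrm EM\|\le t^{-1/2}\log n\quad\text{w.o.p.}\tag{S3}
$$
The rest of the argument is deterministic, so $\phi$ and the weights may depend on the data.

Decompose $\phi1_Q$ as in Lemma S2(b), and put $\lambda_u=\|\phi_u\|_\infty$. By (a) and (S2),
$$
ct|\lambda|^2\le\sum_{\mathcal J}r_i(\phi^21_Q)(X_i)=\sum_u\sum_{\mathcal J}r_i(\phi\phi_u)(X_i)\le t\sum_u\lambda_u .
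$$
Hence $|\lambda|\le CN^{1/2}$, and $(\mathrm EM)\lambda\le C$ entrywise. On a row $u$ we have $\phi_u=\phi-\sum_v\phi_v$, where $v$ runs over the columns. Therefore
$$
ct\lambda_u^2\le\sum_{\mathcal J}r_i\phi_u(X_i)^2\le t\lambda_u+2\lambda_u\sum_vn_{uv}\lambda_v .
$$
The same holds for columns, so $\lambda\le C(1+M\lambda)$ entrywise.

For $y\ge1$, let $\lambda^{[y]}$ have entries $(\lambda_u-y)_+$. Since $\lambda\le y+\lambda^{[y]}$ and $0\le\lambda^{[y]}\le\lambda$, the preceding bounds give a constant $C_1>1$ with
$$
\lambda_u\le C_1y+C_1\big|\{(M-\mathrm EM)\lambda^{[y]}\}_u\big|\quad\text{for all }u .
$$
By (S3), $|\lambda^{[C_1y]}|\le t^{-1/4}|\lambda^{[y]}|$. Start from $y=1$ and iterate $j=\lceil4\log n/\log t\rceil$ times. This gives $|\lambda^{[C_1^j]}|\le CN^{1/2}/n\le1$. Thus $\|\phi1_Q\|_\infty\le2(C_1^j+1)$. ∎

Let $\mathcal F$ be generated by fold 1, all covariates, and the treatments in fold 3. For $i\in I$, put
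$$
\hat\varepsilon_i=Y_i-\hat\mu_0(X_i)-A_i\tau(X_i)=\varepsilon_i-(\hat\mu_0-\mu_0)(X_i).
$$
Least squares is linear in the response. As vectors indexed by $I$, we can therefore write
$$
\hat\pi-\pi=a+H\zeta^{(2)},\qquad \hat\mu_0-\mu_0=b+H'\varepsilon^{(3)} .
$$
Here $a,b,H,H'$ are $\mathcal F$-measurable, and the superscripts indicate the training folds.

**Lemma S4.** *Under Assumption 2 and A1–A3, w.o.p. every valid pair satisfies*
$$
|a|_\infty\le n^{-\alpha/d_\pi}m_n^C,\qquad |b|_\infty\le n^{-\beta/d_0}m_n^C,\qquad \|H\|+\|H'\|\le C,\tag{S4}
$$
$$
|\hat\pi-\pi|_\infty+|\hat\mu_0-\mu_0|_\infty\le C\ell_nm_n^{-1/2}.\tag{S5}
$$
*For each $\mathcal F$-measurable vector $u$, w.o.p. every valid pair also satisfies*
$$
\Big|\sum_{i\in I}u_i(R_i\hat\varepsilon_i-\zeta_i\varepsilon_i)\Big|\le n^{-s}m_n^C|u|_1+m_n^{-1/3}|u|.\tag{S6}
$$

*Proof.* Consider either smoother, and let $\phi$ be its fit to an arbitrary response vector $y$. Lemma S3(a) on the training fold gives $\int\phi^2\le C|y|^2/n$. Applying it again on fold 4 bounds the operator norms. By Lemma S2(b), $\|\phi\|_\infty^2\le C|y|^2/m_n$. Thus every row of $H$ and $H'$ has Euclidean norm at most $Cm_n^{-1/2}$.

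If $|y|_\infty\le1$, the normal equations and the cell counts give (S2) up to a constant factor. Hence $\|\phi\|_\infty\le m_n^C$, because $\log n/\log m_n=\log m_n$. The smoother reproduces $V$, so its bias is at most $1+m_n^C$ times the approximation error in Lemma S2(c). This proves (S4). The bound on the rows and (S1) then give (S5).

The sum in (S6) equals
$$
-\sum u_i(\hat\pi-\pi)_i\varepsilon_i-\sum u_i(\hat\mu_0-\mu_0)_i\zeta_i+\sum u_i(\hat\pi-\pi)_i(H'\varepsilon^{(3)})_i+\sum u_ib_i(H\zeta^{(2)})_i+\sum u_ia_ib_i .
$$
Each of the first four sums is linear in the errors of one fold, with coefficients determined by $\mathcal F$ and the other folds. By (S1), (S4) and (S5), each is at most $C\ell_n^2m_n^{-1/2}|u|$. The last is at most $n^{-s}m_n^C|u|_1$. ∎

By (S5), w.o.p. $|R_i|\le2$ for all $i\in I$, and $R_i\ge1/(2L)$ for the treated units.

The last lemma supplies the lower bounds. Write $\mathsf H^2$ for the integral of the squared difference of two root densities. Let $L$ be large, and fix $B_\pi$ and $B_0$.

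**Lemma S5.** *There are constants $c_0,C_0>0$ with the following property. Let $k\ge C_0n$. Let $\tau_+$ and $\tau_-$ be effects allowed by A2, with $|\tau_\pm|\le1/4$ and Lipschitz constants bounded independently of $L$. Suppose that $|\tau_+-\tau_-|\le c_0k^{-s}$ and that the two functions agree outside $\mathcal D\subset\mathcal X$. Then there are two priors on laws satisfying Assumptions 1–2 and A1–A3, with effects $\tau_+$ and $\tau_-$ respectively, whose $n$-sample mixtures satisfy*
$$
\mathsf H^2\le Cn^2|\mathcal D|k^{-1-2s}.
$$

*Proof.* Choose a smooth $\varphi$ supported in $(-1,1)$ with $\sum_{j\in\mathbb Z}\varphi(\cdot-j)^2=1$, and write $\Phi$ for its tensor power in any dimension. Define
$$
\xi(y)=\sum_j\lambda_j\Phi(k^{1/d_\pi}B_\pi^{\mathrm T}y-j),\qquad \xi'(y)=\sum_j\lambda_j'\Phi(k^{1/d_0}B_0^{\mathrm T}y-j),
$$
keeping the finitely many terms that do not vanish on $\mathcal X$. Let $\mathrm E_\lambda$ denote the average over independent uniform signs $\lambda_j,\lambda_j'$. On $\mathcal X$ we have $\mathrm E_\lambda\xi^2=\mathrm E_\lambda\xi'^2=1$ and $|\xi|,|\xi'|\le2^{p/2}$. In this proof put
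$$
a=2^{-p-2}k^{-\alpha/d_\pi},\quad b=2^{-p-2}k^{-\beta/d_0},\quad \bar\tau=\frac{\tau_++\tau_-}2,\quad \psi=\frac{\tau_--\tau_+}{2ab}.
$$
For small $c_0$ we have $|\psi\xi\xi'|\le1/2$.

For $\sigma=\pm1$, let $(X,A,Y)\in\mathcal X\times\{0,1\}\times\{-1,1\}$ have density proportional to
$$
(1+\psi\xi\xi')(1+aA\xi)\big[1+Y\{A\bar\tau+\sigma b(\xi'-aA\psi)\}\big],\tag{S7}
$$
with all functions evaluated at $X$. Each factor lies in $[1/2,3/2]$. This law has $\pi=(1+a\xi)/(2+a\xi)$, $\mu_0=\sigma b\xi'$ and effect $\tau_\sigma$. Its conditional variances are $1-\mu_0^2$ and $1-\mu_1^2$. The links of $a\xi$ and $b\xi'$ have bounded Hölder norms of orders $\alpha$ and $\beta$. Thus Assumption 2 and A1–A3 hold. Assumption 1 holds when the potential outcomes are drawn independently of $A$ given $X$.

The normalizing constant of (S7) does not depend on $\sigma$. Give each sign configuration a prior mass proportional to the $n$th power of this constant. Each mixture density is then the same constant times the $\mathrm E_\lambda$-average of the product of (S7) over the sample. In particular, $X_1,\dots,X_n$ have the same joint law under both mixtures.

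Join two units when $|B_\pi^{\mathrm T}(X_i-X_j)|_\infty<2k^{-1/d_\pi}$ or $|B_0^{\mathrm T}(X_i-X_j)|_\infty<2k^{-1/d_0}$. Different components of this graph involve disjoint signs. Given the covariates, their treatments and outcomes are therefore independent.

Consider a component of size $m$. Its conditional probability mass function is proportional to the $\mathrm E_\lambda$-average $F(a,\sigma b)$ of the product of (S7) over its units. The normalizer is free of $\sigma$, and both it and $F$ lie in $[C^{-m},C^m]$. Holding $\psi$ and $\bar\tau$ fixed, regard $F$ as a polynomial in two variables. Its absolute coefficients sum to at most $C^m$. It has three further properties.

1. If $m=1$, then $F$ does not depend on $\sigma$, because
$$\mathrm E_\lambda\{(1+\psi\xi\xi')(1+aA\xi)(\xi'-aA\psi)\}=aA\psi-aA\psi=0 .$$
2. If no unit lies in $\mathcal D$, then $\psi=0$ on the component. Reversing all $\lambda_j'$ shows that $F$ does not depend on $\sigma$.
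3. Reversing all signs gives $F(a,b)=F(-a,-b)$. Hence $F(a,b)-F(a,-b)$ contains only monomials that are odd in both variables, and its absolute value is at most $C^mab$.

A component thus contributes at most $C^m(ab)^2$ to the conditional squared Hellinger distance. It contributes only if $m\ge2$ and it meets $\mathcal D$.

Given the signs, the covariates are independent with density at most $C$. The set of points adjacent to a given point has volume at most $C/k$. Counting labelled spanning trees rooted in $\mathcal D$, the expected number of such components of size $m$ is at most
$$
n\binom{n-1}{m-1}m^{m-2}\,C|\mathcal D|\,(C/k)^{m-1}\le C'n|\mathcal D|(C'n/k)^{m-1}.
$$
Squared Hellinger distance is subadditive over products. For large $C_0$, summing the geometric series over $m\ge2$ gives $\mathsf H^2\le Cn|\mathcal D|(n/k)(ab)^2$. ∎

## S3 Proofs of Theorems 1–4

### S3.1 Proof of Theorem 1

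Every pilot cube meeting $\mathcal X_1$ lies in $\mathcal X$, and w.o.p. it contains at least $cn^{1/2}$ units of each arm. Rosenthal's inequality, with arbitrarily high moments, shows that w.o.p. the cube averages of $A$, and the armwise averages of $Y$ and $Y^2$, are within $n^{-1/8}$ of their conditional means. Hölder continuity then gives
$$
\sup_{\mathcal X_1}\big(|\tilde\tau-\tau|+|\tilde\omega-\omega|+|\tilde w-w|\big)\le n^{-c}\quad\text{w.o.p.}\tag{S8}
$$

The matrix $G(t)$ has at most $(\log n)^C$ entries. Each has the form $\int\chi t$, with $\chi$ supported in $\mathcal X_2$ and $\|\chi\|_\infty\le(\log n)^C$. The columns of $G(\tau)$ lie in $\mathrm{span}(B)$. Since $\gamma>1$, the gradients $\nabla\tau$ are bounded and equicontinuous over the class. The Riemann sum $G(\tau)G(\tau)^{\mathrm T}$ therefore converges uniformly to $\int_{\mathcal X}\nabla\tau\nabla\tau^{\mathrm T}$.

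By A4, $G(\tau)$ has rank $d$, and its $d$th singular value is at least $c$. Together with (S8), this gives $\hat d=d$ w.o.p. We may thus analyse the procedure with $d$ in place of $\hat d$.

Fix a valid pair, and let $V$ and $k$ be as in Step 3. The boxes of $V$ lie in $\mathcal X_1$. By Lemma S3(a) for the treated units of fold 4,
$$
\langle\phi,\phi'\rangle=n^{-1}\sum_IR_iA_i\phi(X_i)\phi'(X_i)
$$
is an inner product on $V$ with $\langle\phi,\phi\rangle\ge c\int\phi^2$. Fix $\chi$ as above, and let $\phi\in V$ satisfy $\langle\phi,t\rangle=\int\chi t$ for all $t\in V$. Taking $t=\phi$ gives $\int\phi^2\le C\int\chi^2$. Hence the vector $u_i=\phi(X_i)/n$ satisfies
$$
|u|\le n^{-1/2}(\log n)^C,\qquad |u|_1\le(\log n)^C .
$$
With $\tau_V$ from Lemma S2(c), equation (4) gives
$$
\int\chi(\hat t-\tau)=\sum_Iu_iR_i\hat\varepsilon_i+\sum_Iu_iR_iA_i(\tau-\tau_V)(X_i)+\int\chi(\tau_V-\tau).
$$
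The last two terms are at most $(\log n)^Ck^{-\gamma/d}=(\log n)^Cn^{-s_*}m_n^{-\gamma/d}$. The first equals
$$
\sum u_iR_i\{\varepsilon_i-(H'\varepsilon^{(3)})_i\}+\sum u_ia_ib_i-\sum u_ib_i\{\zeta_i-(H\zeta^{(2)})_i\}=:T_1+T_2-T_3 .
$$

The quantities $u$, $R$ and $H'$ depend only on covariates and treatments. Conditioning on these, (S1) gives $|T_1|\le n^{-1/2}(\log n)^C$. By (S4), $|T_2|\le n^{-s}m_n^C$.

In $T_3$, the vector $u$ depends on the treatment residuals. However, it lies in the $\mathcal F$-measurable space $\{(t(X_i))_{i\in I}:t\in V\}$, whose dimension is at most $Ck$. Apply (S1) with $u$ replaced by each vector of an orthonormal basis of this space, and then use the Cauchy–Schwarz inequality. This gives
$$
|T_3|\le C|u|k^{1/2}\ell_n|b|_\infty\le n^{-s_*-\beta/d_0}m_n^C .
$$

Since $s_*<1/2$, w.o.p. every valid pair has $\|G(\hat t)-G(\tau)\|\le\epsilon:=n^{-s_*}m_n^{-c}+n^{-s}m_n^C$. By Lemma S1, the selected matrix $\hat G$ is within $3\epsilon$ of $G(\tau)$. Its $d$th singular value is bounded below, and $\|(I_p-BB^{\mathrm T})\hat G\|\le3\epsilon$. Its leading $d$ left singular vectors are therefore within $C\epsilon$ of $\mathrm{span}(B)$, and the two projections differ by at most $C\epsilon$. Rounding to $\mathcal N$ adds at most $1/n$. ∎

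### S3.2 Proof of Theorem 2

We first control the boundary. Suppose that $\mathcal X$ contains the ball of radius $2r_0$ about $x$. For $|u|\le2$, it then contains the ball of radius $r_0$ about $y=x+hBu$. The slice $\mathcal X\cap\{y+\mathrm{span}(B)^\perp\}$ thus has $(p-d)$-dimensional volume in $[c,C]$, with counting measure when $d=p$. By convexity, shrinking the slice about $y$ by the factor $1-2p\rho_n/r_0$ places it inside $\mathcal X_1$. Consequently
$$
\mathrm{pr}(|U|\le2)\le Ch^d,\qquad \mathrm{pr}(|U|\le2,\ X\notin\mathcal X_1)\le C\rho_nh^d,\tag{S9}
$$
and $J_1,J_2$ have eigenvalues in $[c,C]$. This also bounds $\sigma_h$.

Let $c^*$ be the vector of Taylor coefficients of $u\mapsto g(B^{\mathrm T}x+hu)$ at zero, and put $\mathrm{rem}(X)=\tau(X)-z(U)^{\mathrm T}c^*$. Then $c_1^*=\tau(x)$, the other coefficients are $O(h)$, and $|\mathrm{rem}(X)|\le Ch^\gamma$ when $|U|\le2$. Write $\Psi=Kz$, which is bounded and Lipschitz. By the definition of $J_1$,
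$$
\Delta_h=e_1^{\mathrm T}J_1^{-1}h^{-d}\mathrm E\{\Psi(U)w(X)\mathrm{rem}(X)\}=O(h^\gamma).\tag{S10}
$$

Neither $\hat c_1$ nor $\hat\sigma_h$ depends on which orthonormal basis is used for $\hat B$. For each $d$-dimensional member of $\mathcal N$, we may therefore use a fixed basis nearest to $B$. Since $s>s_*$ and $h\ge n^{-s_*}$, Theorem 1 gives, with probability tending to one,
$$
\|\hat B-B\|\le n^{-s_*}m_n^{-c},\qquad \max_i|\hat U_i-U_i|\le Cm_n^{-c}.\tag{S11}
$$
All sums below then involve only units with $|U_i|\le2$. Their number is $O_{\mathbb P}(N)$, where $N=nh^d/4$. The bandwidth conditions give $h^\gamma+n^{-s_*}=O(N^{-1/2})$. Every remainder below is uniform over valid pairs, because the pair enters only through quantities bounded in Lemma S4.

Equation (5) can be written as
$$
\hat J(\hat c-c^*)=\frac1N\sum_I\Psi(\hat U_i)\tilde\omega(X_i)R_i\Big[\hat\varepsilon_i+A_i\,\mathrm{rem}(X_i)+A_i\{z(U_i)-z(\hat U_i)\}^{\mathrm T}c^*\Big],\tag{S12}
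$$
where $\hat J=N^{-1}\sum_I\Psi(\hat U_i)z(\hat U_i)^{\mathrm T}\tilde\omega(X_i)R_iA_i$.

In $\hat J$, replace $(\hat U_i,\tilde\omega,R_i)$ by $(U_i,\omega,\zeta_i)$ and extend the sum to all of fold 4. By (S5), (S8), (S9) and (S11), the change is $o_{\mathbb P}(1)$. Since $\mathrm E(\omega\zeta A\mid X)=w$, Chebyshev's inequality gives $\hat J=J_1+o_{\mathbb P}(1)$. The same argument gives $\hat\sigma_h-\sigma_h=o_{\mathbb P}(1)$. It also shows that the second term on the right of (S12) is
$$
h^{-d}\mathrm E\{\Psi(U)w(X)\mathrm{rem}(X)\}+o_{\mathbb P}(h^\gamma).
$$
The third term is $O_{\mathbb P}(\|\hat B-B\|)=o_{\mathbb P}(N^{-1/2})$, because the nonconstant coefficients of $c^*$ are $O(h)$.

For the first term, note that $\hat B$ takes at most $n^C$ deterministic values. For each value, the coefficients $\Psi(\hat U_i)\tilde\omega(X_i)$ are $\mathcal F$-measurable. Hence (S1) and (S6) hold simultaneously for all values, and in particular for the selected one. We make three replacements.

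1. By (S6), replacing $R_i\hat\varepsilon_i$ with $\zeta_i\varepsilon_i$ costs $O_{\mathbb P}(n^{-s}m_n^C+m_n^{-1/3}N^{-1/2})$.
2. By (S1) and (S11), replacing $\hat U_i$ with $U_i$ then costs $O_{\mathbb P}(\ell_nm_n^{-c}N^{-1/2})$.
3. Replacing $\tilde\omega$ with $\omega$, and $I$ with all of fold 4, costs $o_{\mathbb P}(N^{-1/2})$. This follows from (S8), (S9) and Chebyshev's inequality given fold 1.

As $s>s_*$, all three costs are $o_{\mathbb P}(N^{-1/2})$. The remaining term $N^{-1}\sum\Psi(U_i)\omega(X_i)\zeta_i\varepsilon_i$ is $O_{\mathbb P}(N^{-1/2})$, and $\omega\zeta\varepsilon=w\{Z-\tau(X)\}$. With (S10), we obtain
$$
\hat c_1=\tau(x)+\Delta_h+\frac4n\sum_{i\in\text{fold }4}W_i\{Z_i-\tau(X_i)\}+o_{\mathbb P}(N^{-1/2}).
$$
The leading terms do not depend on the pair. By Lemma S1, the selected value has the same expansion. Averaging over the four shifts proves (6).

The variables $W_i\{Z_i-\tau(X_i)\}$ are independent and centred, with variance $h^{-d}\sigma_h^2$ and third absolute moment $O(h^{-2d})$. The Berry–Esseen bound is therefore $O\{(nh^d)^{-1/2}\}$ uniformly over the class, which completes the proof. ∎

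### S3.3 Proof of Theorem 3

The boxes now used in (4) lie in $\mathcal X_1$ for large $n$. Fix a valid pair. Since $\rho$ is constant, Lemma S2(c) gives $|\tau-\tau_V|\le Ck^{-\gamma/d}$. For each cell polynomial $\psi$,
$$
\sum_IR_iA_i\{(\hat t-\tau_V)\psi\}(X_i)=\sum_I\psi(X_i)R_i\hat\varepsilon_i+\sum_IR_iA_i\{(\tau-\tau_V)\psi\}(X_i).\tag{S13}
$$
Take $\psi$ to be a monomial in coordinates that map its cell to the unit cube. Each cell contains at most $Cn/k$ units w.o.p., and $n/k$ grows polynomially. Bernstein's inequality and a union bound give
$$
\Big|\sum_I\psi(X_i)\zeta_i\varepsilon_i\Big|\le C\{(n/k)\log n\}^{1/2}
$$
for all such $\psi$ and all pairs, with probability $1-O(n^{-1})$.

By (S6) and the equivalence of polynomial norms, the right side of (S13) is then bounded, for every cell polynomial, by
$$
C\frac nk\|\psi\|_\infty\big\{(k\log n/n)^{1/2}+n^{-s}m_n^C+k^{-\gamma/d}\big\}\le C'\frac nk\|\psi\|_\infty(\log n/n)^{s_*}.
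$$
Apply Lemma S3(b) to the treated units of fold 4, with $r_i=R_i$. Here $\log n/\log(n/k)$ is bounded, so $\sup_{\mathcal K}|\hat t-\tau|\le C(\log n/n)^{s_*}$ for every valid pair. Lemma S1 completes the proof. ∎

### S3.4 Proof of Theorem 4

We use Le Cam's bound. Suppose that two mixtures have total variation distance at most $1/2$, and that the target takes a single value under each. Then any estimator errs by at least half the distance between those values, with probability at least $1/4$, under some component. Total variation is at most $\mathsf H$.

Let $\kappa_0$ be smooth on $\mathbb R^d$ and supported in the unit ball, with $0\le\kappa_0\le1=\kappa_0(0)$. Let $g_\circ$ be smooth and compactly supported, with $|g_\circ|\le1/8$ and $g_\circ(u)=c|u|^2$ for $|u|\le\sup_{y\in\mathcal X}|y|$. For large $L$, the effect $g_\circ(B^{\mathrm T}\cdot)$ satisfies A2 and A4 with room to spare, for every $B$. The *simple law* with a given effect has uniform $X$, $\pi=1/2$, $\mu_0=0$ and $Y\in\{-1,1\}$.

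(i) Put
$$
\tau_\pm(y)=g_\circ(B^{\mathrm T}y)\pm\tfrac12c_0h^\gamma\kappa_0\{B^{\mathrm T}(y-x)/h\}.
$$
The perturbation has bounded Hölder norm, and its gradient is $O(h^{\gamma-1})$. Thus A2 and A4 hold as $h\to0$. The two effects differ on a set of volume at most $Ch^d$.

For the two simple laws, the $n$-sample distance satisfies $\mathsf H^2\le Cnh^{2\gamma+d}$. Taking $h=cn^{-1/(2\gamma+d)}$ gives the lower rate $n^{-s_*}$.

If $s<s_*$, take $h^\gamma=k^{-s}$ and $k=C_1n^{2s_*/(s+s_*)}$, so that $k\ge C_0n$. Lemma S5 gives
$$
\mathsf H^2\le Cn^2k^{-1-2s-sd/\gamma}=Cn^2k^{-(s+s_*)/s_*}\le1/4
$$
for large $C_1$. The separation at $x$ is $c_0k^{-s}\asymp n^{-2ss_*/(s+s_*)}$.

(ii) Let $B(\vartheta)$ be obtained by rotating the first column of $B$ through the angle $\vartheta$, towards a fixed unit vector orthogonal to $\mathrm{span}(B)$. Take $k=C_1n^{2/(1+2s)}$ and $\tau_\pm(y)=g_\circ\{B(\pm ck^{-s})^{\mathrm T}y\}$, with $c$ small. Lemma S5 with $\mathcal D=\mathcal X$ gives $\mathsf H^2\le1/4$ for large $C_1$. The distance between the two projections is of order $k^{-s}\asymp n^{-2s/(1+2s)}$.

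(iii) Let $h=(\log n/n)^{1/(2\gamma+d)}$ and $N=\lfloor h^{-1/2}\rfloor$. For $j=1,\dots,N$, put
$$
\tau_j(y)=c_1h^\gamma\kappa_0\{B(jh^{1/2})^{\mathrm T}(y-x)/h\}.
$$
Each support has volume at most $Ch^d$ in $\mathcal X$. Two different supports meet at an angle of at least $h^{1/2}$, so their intersection has volume at most $Ch^{d+1/2}$.

Compare the simple law with effect zero to the uniform mixture of the simple laws with effects $\tau_j$. The likelihood ratio of one observation is $1+YA\tau_j(X)$. The $n$-sample chi-squared divergence therefore satisfies
$$
1+\chi^2=\frac1{N^2}\sum_{j,l}\Big[1+\tfrac12\mathrm E\{\tau_j(X)\tau_l(X)\}\Big]^n\le N^{-1}n^{Cc_1^2}+\exp(Ch^{1/2}\log n).
$$
For small $c_1$, the right side tends to one, so the total variation distance tends to zero. Every alternative has $\tau_j(x)=c_1(\log n/n)^{s_*}$, which proves the claim. ∎
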